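# Bounding the Chi-Squared Values of Supersets without Convexity

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Morishita and Sese bounded the chi-squared value of every superset of an itemset by the values of two extreme contingency tables. They assume a fixed conclusion that holds in some but not all transactions. We prove their theorem under the same assumption, with no derivatives, limits, or convex geometry. The proof divides the numerator and denominator of the textbook formula for a $2\times2$ table by one monomial, after which the bound can be read off. A separate short argument gives their bounds for the entropy gain and, for itemsets that occur in the database, the interclass variance.

**Categories and Subject Descriptors:** H.2.8 [Database Applications]: Data Mining

## 1. MOTIVATING EXAMPLE

Table 1 (A) lists eight transactions over the items $e,f,g,h$. Suppose that we look for itemsets $I$ whose presence is correlated with that of $h$, and that we score the rule $I\Rightarrow\{h\}$ by its chi-squared value. As Table 1 (B) shows, adding an item can raise the score or lower it. A poor score for $\{e\}$ is therefore no reason to ignore the supersets of $\{e\}$.

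| $e$ | $f$ | $g$ | $h$ |
|---|---|---|---|
| 1 | 1 | 1 | 1 |
| 1 | 1 | 1 | 1 |
| 1 | 1 | 0 | 1 |
| 0 | 0 | 1 | 1 |
| 1 | 0 | 1 | 0 |
| 1 | 0 | 0 | 0 |
| 0 | 1 | 0 | 0 |
| 0 | 0 | 1 | 0 |

(A) Transactions

| $I$ | occurrences with $h$ | occurrences without $h$ | chi-squared value |
|---|---|---|---|
| $\{e\}$ | 3 | 2 | $8/15$ |
| $\{e,f\}$ | 3 | 0 | $24/5$ |
| $\{e,f,g\}$ | 2 | 0 | $8/3$ |

(B) Scores of $I\Rightarrow\{h\}$

**Table 1: Scores along a Chain of Itemsets**

Morishita and Sese [9, Theorem 4.1] showed that it suffices to consider two ideal supersets. One keeps the three occurrences of $\{e\}$ with $h$ and loses the others, scoring $24/5$. The other keeps only the two occurrences without $h$, scoring $8/3$. No actual superset beats the better of the two. This is the main theorem of their paper, and it has been approached in two ways.

### Convexity

The original proof [9] treats the score as a function on a planar region. It establishes convexity from second directional derivatives, takes limits at two corners where the formula is undefined, and locates the minimum. It then encloses the points of all supersets in a quadrangle and maximizes over the vertices. A variant in the same paper replaces the last step by a projection onto the line of independence. Nijssen, Guns, and De Raedt [10] use convexity to obtain a sharper bound when some occurrences are known to survive.

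### Monotonicity

Hämäläinen [5] proposed a simpler route through four axioms for "well-behaving" measures. She verifies them for the chi-squared value by two differentiations and two substitutions. She then follows the boundary of the feasible region, using an auxiliary family of lines for negative correlation.

Monotonicity also underlies the support/confidence borders of Bayardo and Agrawal [1] and the dual monotonicity of Kameya and Asaoka [7]. Kameya [6, Section 2.7] notes that the bound for positive correlation follows from the latter property. Gösgens et al. [4] show that the correlation coefficient of a $2\times2$ table is monotone in each cell. Thus it is known that monotonicity is enough, and the work lies in verifying it.

## 2. PRUNING

A search of the itemset lattice may skip the supersets of $I$ once it knows that none reaches the current cutoff. The cutoff may be supplied by the user, or it may be the best score seen so far. In both cases we face the same task.

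- **Bounding Problem:** Given the counts of $I$, bound the chi-squared value of $J\Rightarrow C$ for all $J\supseteq I$.

Our approach is to write the score so that its monotonicity is visible. For a table with rows $(a,b)$ and $(c,d)$, total $n$, and $ad>bc$, the score is

$$\frac{n\left(1-\frac{bc}{ad}\right)^2}{\left(1+\frac ba\right)\left(1+\frac ca\right)\left(1+\frac bd\right)\left(1+\frac cd\right)}.$$

Each small fraction has off-diagonal cells above the bar and diagonal cells below it. Moving transactions onto the diagonal therefore cannot lower the score.

We claim no novelty for the identity itself. It rearranges a textbook formula, and it is close to the folklore expression of the phi (Matthews) coefficient as a difference of two square roots of products of four rates. The first of those roots is a similarity coefficient of Sokal and Sneath [11]. Our contribution is to let the identity replace both the calculus and the geometry of [5; 9].

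## 3. MAIN RESULTS

### 3.1 Contingency Tables

DEFINITION 3.1. *Let $D$ be a database of $n$ transactions, each a set of items. Fix an itemset $C$ contained in exactly $m$ of them, where $0<m<n$. For an itemset $I$, let $D_I$ consist of the transactions containing $I$. Put $x(I)=|D_I|$ and $y(I)=|D_I\cap D_C|$.*

*The table of a pair $(x,y)$ is the following quadruple $(a,b,c,d)$, whose entries are required to be non-negative. The table of $I$ is that of $(x(I),y(I))$.*

| | with $C$ | without $C$ | total |
|---|---|---|---|
| with the itemset | $a=y$ | $b=x-y$ | $x$ |
| without the itemset | $c=m-a$ | $d=n-m-b$ | $n-x$ |
| total | $m$ | $n-m$ | $n$ |

*For each cell, let $O$ be its entry, and let $E$ be its row total times its column total, divided by $n$. For $0<x<n$, define*

$$chi(x,y)=\sum_{\text{cells}}\frac{(O-E)^2}{E}.$$

*As in [9], set $chi(0,0)=chi(n,m)=0$.* □

PROPOSITION 3.1. *If $0<x<n$, then*

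$$chi(x,y)=\frac{n(ad-bc)^2}{(a+b)(a+c)(b+d)(c+d)}.\tag{1}$$

PROOF. This is the textbook formula. Appendix A derives it from the definition. □

### 3.2 Upper Bound

THEOREM 3.1 (Morishita and Sese). *In the setting of Definition 3.1, every $J\supseteq I$ satisfies*

$$chi(x(J),y(J))\le\max\{\,chi(y(I),y(I)),\ chi(x(I)-y(I),0)\,\}.$$

PROOF. Let $(a,b,c,d)$ be the table of $J$. Since $D_J\subseteq D_I$, we have $a\le y(I)$ and $b\le x(I)-y(I)$. If $ad=bc$, the left side is $0$ and we are done. This case includes $x(J)=0$ and $x(J)=n$.

Suppose that $ad>bc$. Then $a,d>0$, and dividing the numerator and denominator of (1) by $(ad)^2$ gives

$$chi=\frac{n\left(1-\frac{bc}{ad}\right)^2}{\left(1+\frac ba\right)\left(1+\frac ca\right)\left(1+\frac bd\right)\left(1+\frac cd\right)}.\tag{2}$$

Replace the table by $(y(I),\,0,\,m-y(I),\,n-m)$, which is the table of $(y(I),y(I))$. Neither $a$ nor $d$ decreases, and neither $b$ nor $c$ increases. So (2) still applies, its numerator goes from at most $n$ to exactly $n$, and no factor of its denominator grows. Hence $chi(x(J),y(J))\le chi(y(I),y(I))$.

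If $ad<bc$, exchange the two columns, which leaves (1) unchanged. The same step, now using $b\le x(I)-y(I)$, gives $chi(x(J),y(J))\le chi(x(I)-y(I),0)$. □

The main theorem is now proved, and it does not depend on the rest of this section.

### 3.3 Pruning Itemset Lattices

DEFINITION 3.2. *Write $u(I)$ for the right side of the inequality in Theorem 3.1.* □

The AprioriSMP algorithm of [9] calls $I$ promising when $u(I)$ is at least the cutoff. Its candidate generation uses the fact that subsets of promising itemsets are promising [9, Theorem 4.2]. This follows from (1) as well.

PROPOSITION 3.2. *If $J\supseteq I$, then $u(J)\le u(I)$.*

PROOF. Put $A=y(I)$ and $B=x(I)-y(I)$. By (1) and $chi(0,0)=0$,

$$u(I)=\max\left\{\frac{n(n-m)}{m}\cdot\frac{A}{n-A},\ \ \frac{nm}{n-m}\cdot\frac{B}{n-B}\right\}.$$

The two terms increase with $A$ and $B$ respectively, and adding items to $I$ increases neither count. □

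The argument of Theorem 3.1 also gives the chi-squared case of the sharper bound in [10].

PROPOSITION 3.3. *If $0\le a_0\le a\le a_1\le m$ and $0\le b_0\le b\le b_1\le n-m$, then*

$$chi(a+b,a)\le\max\{\,chi(a_1+b_0,a_1),\ chi(a_0+b_1,a_0)\,\}.$$

PROOF. Let $c=m-a$ and $d=n-m-b$. If $ad=bc$, the left side is $0$. If $ad>bc$, pass to the table $(a_1,\,b_0,\,m-a_1,\,n-m-b_0)$. None of the five small fractions in (2) increases, and $bc/(ad)$ stays in $[0,1)$, so the score does not decrease. If $ad<bc$, exchange the columns. □

### 3.4 Other Statistical Measures

Morishita and Sese treat four more measures. Their bounds can also be obtained without proving that the measures are convex.

DEFINITION 3.3. *Give each transaction $t$ a real value $v_t$. For $S\subseteq D$, let $\bar S=D-S$, and let $\mu(S)$ be the mean value on $S$. Terms weighted by the size of an empty set are read as $0$. The interclass variance is*

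$$var(S)=|S|\,(\mu(S)-\mu(D))^2+|\bar S|\,(\mu(\bar S)-\mu(D))^2.$$

*For the other three measures, take $v_t=1$ if $t\supseteq C$ and $v_t=0$ otherwise. With $ent(p)=-p\ln p-(1-p)\ln(1-p)$ and $0\ln 0=0$, the entropy gain is*

$$Ent(S)=ent(\mu(D))-\frac{|S|}{n}\,ent(\mu(S))-\frac{|\bar S|}{n}\,ent(\mu(\bar S)).$$

*The Gini index $Gini(S)$ is defined likewise, with $1-p^2$ in place of $ent(p)$. Finally, $\rho(S)$ is the correlation coefficient of $v$ and the indicator of $S$, taken to be $0$ if $S$ or $\bar S$ is empty.* □

Two of these are rescalings of the chi-squared value. Let $S=D_J$, where $J$ has table $(a,b,c,d)$ and $0<x=x(J)<n$. Since $a/x-c/(n-x)=(ad-bc)/(x(n-x))$, formula (1) gives

$$Gini(S)=\frac{x(n-x)}{n^2}\left(\frac ax-\frac c{n-x}\right)^2=\frac{m(n-m)}{n^3}\,chi,$$

$$\rho(S)^2=\frac{(ad-bc)^2}{x(n-x)\,m(n-m)}=\frac{chi}{n}.$$

All three measures vanish when $x$ is $0$ or $n$. Theorem 3.1 therefore holds for $Gini$ and for $|\rho|$.

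#### Entropy Gain and Interclass Variance

For the remaining two measures we borrow the reassignment step of Lloyd's method [8]. Chou [2] used this idea to characterize optimal splits in decision trees, and the optimality of threshold splits for squared error goes back to Fisher [3].

DEFINITION 3.4. *For the interclass variance, let $\ell(v,p)=(v-p)^2$ with $p$ real. For the entropy gain, let $\ell(1,p)=-\ln p$ and $\ell(0,p)=-\ln(1-p)$ with $0\le p\le1$, allowing the value $+\infty$. In either case, put*

$$L(S)=\min_{p,q}\Big(\sum_{t\in S}\ell(v_t,p)+\sum_{t\in\bar S}\ell(v_t,q)\Big).\qquad\square$$

PROPOSITION 3.4. *The minimum is attained. The difference $L(\emptyset)-L(S)$ equals $var(S)$ in the first case and $n\,Ent(S)$ in the second.*

PROOF. The calculation is given in Appendix B. □

THEOREM 3.2 (Morishita and Sese [9, Section 4.4 and Theorem 4.3]). *Let $J\supseteq I$. Then*

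$$Ent(D_J)\le\max\{\,Ent(D_I\cap D_C),\ Ent(D_I-D_C)\,\}.$$

*If $D_I\neq\emptyset$, then for arbitrary real values $v_t$,*

$$var(D_J)\le\max_{z\in\{v_t\mid t\in D_I\}}\ \max\big\{\,var(\{t\in D_I\mid v_t<z\}),\ var(\{t\in D_I\mid v_t\ge z\})\,\big\}.$$

PROOF. Let $p,q$ attain $L(D_J)$. Give each transaction of $D_I$ whichever of $p$ and $q$ has the smaller loss for it, and let $S$ consist of those given $p$. Transactions outside $D_I$ are also outside $D_J$, and they keep $q$. No transaction's loss increases, so $L(S)\le L(D_J)$. By Proposition 3.4, $S$ scores at least as high as $D_J$. It remains to identify $S$, and we may break ties as we like.

For the entropy gain, we can take $S=D_I\cap D_C$ if $p\ge q$, and $S=D_I-D_C$ otherwise.

For the interclass variance, put $w=(p+q)/2$. We can take $S=\{t\in D_I\mid v_t\ge w\}$ if $p\ge q$, and $S=\{t\in D_I\mid v_t<w\}$ otherwise. If some value on $D_I$ is at least $w$, the least such value $z$ defines the same cut as $w$. If there is none, then $S$ is $\emptyset$ or $D_I$, and both arise from $z=\min\{v_t\mid t\in D_I\}$. □

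## 4. CONCLUSION

The chi-squared bound of Morishita and Sese follows from the textbook formula by one division and a comparison of factors. The proof covers positive and negative correlation as well as tables with an empty row. The same comparison yields the sharper chi-squared bound of Nijssen, Guns, and De Raedt.

Rescaling and one reassignment step handle the other measures named in [9]. The convex and axiomatic frameworks remain useful for measures outside that list, about which we make no claim.

## APPENDIX

Both calculations below are standard. Only the first is needed for Theorem 3.1.

### A. PROOF OF PROPOSITION 3.1

In the first cell, $O-E=a-(a+b)(a+c)/n=(ad-bc)/n$. The deviations $O-E$ sum to zero along each row and each column, so all four equal $\pm(ad-bc)/n$. Therefore

$$chi(x,y)=\frac{(ad-bc)^2}{n^2}\cdot n\left(\frac1x+\frac1{n-x}\right)\left(\frac1m+\frac1{n-m}\right)=\frac{n(ad-bc)^2}{x(n-x)\,m(n-m)},$$

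which is (1). □

### B. PROOF OF PROPOSITION 3.4

The two sums in $L(S)$ are minimized separately, and an empty sum is $0$. Let $X\subseteq D$ be non-empty, with mean $\mu$.

For the squared loss,

$$\sum_{t\in X}(v_t-p)^2=\sum_{t\in X}(v_t-\mu)^2+|X|(\mu-p)^2,$$

so the minimum is at $p=\mu$. Applying this identity to $X=S$ and $X=\bar S$ with $p=\mu(D)$, and adding, gives $L(\emptyset)=L(S)+var(S)$.

For the logarithmic loss, the sum over $X$ equals $|X|\,ent(\mu)$ at $p=\mu$. We check that this is the minimum. If $\mu$ is $0$ or $1$, the value is $0$, and losses are non-negative. Otherwise the sum is infinite at $p=0$ and $p=1$, while for $0<p<1$ the inequality $\ln s\le s-1$ gives

$$ent(\mu)-\frac1{|X|}\sum_{t\in X}\ell(v_t,p)=\mu\ln\frac p\mu+(1-\mu)\ln\frac{1-p}{1-\mu}\le(p-\mu)+(\mu-p)=0.$$

Thus $L(S)=|S|\,ent(\mu(S))+|\bar S|\,ent(\mu(\bar S))$, and so $L(\emptyset)-L(S)=n\,Ent(S)$. □
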